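# Worst-case optimality of the implicit Jacobian iteration for a class of positive eigenvector nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit algorithm of Jarlebring and Upadhyaya for $A(v)v=\lambda v$, in which the next iterate is an eigenvector of the Jacobian of $F(v)=A(v)v$. We assume that $F$ is a homogeneous $C^2$ self-map of the positive orthant with irreducible Jacobian, that $F$ is concave, and that $F(v^{1/s})^s$ is convex for some $s\in(0,1]$. Up to a change of variable, this covers all irreducible compositions of power means with positive exponents. From every positive starting vector, each undamped step multiplies the logarithmic eigenvalue error by at most $1-s$, regardless of the dimension, the coefficients and the spectral gap. Our main result is that this rate is optimal. As the dimension tends to infinity, the best worst-case error reduction of a deterministic method that uses $k$ evaluations of $F$ and all its derivatives tends to exactly $(1-s)^k$. Already in dimension $k+2$, no such method improves on $(1-\sqrt s)^k$. We also prove analogues of the upper bound for weakly irreducible symmetric nonnegative tensors, and for ergodic Hamilton–Jacobi equations on the torus whose Hamiltonian is uniformly convex with bounded Hessian. In the latter case the bound is independent of the viscosity.

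## 1 Introduction

Let $\mathbb R^n_{++}$ be the set of vectors with positive entries, and let $A:\mathbb R^n_{++}\to\mathbb R^{n\times n}$ satisfy $A(tv)=A(v)$ for $t>0$. We seek $v\in\mathbb R^n_{++}$ and $\lambda>0$ with
$$F(v):=A(v)v=\lambda v. \tag{1}$$
The map $F$ is homogeneous, i.e., $F(tv)=tF(v)$. Every homogeneous map arises in this way, for instance from the symmetric matrix $A(v)=\operatorname{diag}(F_i(v)/v_i)$.

Let $J$ be the Jacobian of $F$. From an implicit modification of Newton's method, Jarlebring and Upadhyaya [13] derived the iteration
$$J(v^{(k)})\,v^{(k+1)}=\lambda^{(k+1)}v^{(k+1)}, \tag{2}$$
which they call the J-version. They proved local quadratic convergence. They also showed that for $A(v)=A_0+\alpha C(v)$ one step has error $O(\alpha)$, with a constant that depends on the spectral gap of $A_0$. Their experiments favor (2) over Newton's method, and their outlook turns to acceleration schemes such as DIIS. This leaves two questions. How fast is (2) far from the solution, when the nonlinearity is not small and the eigenvalues may be clustered? Can another method make better use of the same evaluations?

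We answer both questions for the class $\mathcal M_n(s)$ of positive concave maps with irreducible Jacobian for which $F(v^{1/s})^s$ is convex. The case $s=1$ is the linear one. Let $\operatorname{err}_F(v)$ be the logarithmic error of the eigenvalue bound $\max_iF_i(v)/v_i$. For $0<s<1$ and $k\ge1$ we prove
$$\lim_{n\to\infty}\ \inf_{\text{methods}}\ \sup_{F\in\mathcal M_n(s)}\ \frac{\operatorname{err}_F(v^{(k)})}{\operatorname{err}_F(v^{(0)})}=(1-s)^k. \tag{3}$$
The infimum is over all deterministic methods that evaluate $F$ and any of its derivatives at $k$ positive vectors, with unlimited memory and computation. Iteration (2) achieves the right-hand side in every dimension, although it stores no history and does not use $s$. Hence no deterministic acceleration scheme improves its dimension-independent guarantee. This differs from smooth convex minimization in Euclidean space, where momentum replaces the condition number by its square root.

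The use of the Jacobian for (1) goes back to the inverse iteration of Jarlebring, Kvaal and Michiels [12], whose local rate is determined by the spectrum of $J$ at the solution. A damped variant converges globally for the Gross–Pitaevskii equation [3]. See [10] for phase-invariant problems, and [18] for Anderson acceleration and Newton's method.

Positive solutions of (1) are the subject of nonlinear Perron–Frobenius theory [16]. Rates for the power method involve a spectral gap or a Birkhoff contraction ratio [7]. For nonnegative tensors, the Newton–Noda iteration converges globally with step size control [17], and geometric programming gives polynomial running time [6]. Fast algorithms are available for linear Perron problems [2] and for norms of nonnegative matrices [21], [22]. Those running time bounds are not directly comparable with ours, which count Jacobian evaluations and linear eigenvalue problems.

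The closest earlier work comes from optimization. For concave $F$, iteration (2) is a form of the policy iteration of Howard and Matheson [11] and of the greedy method of Cvetković and Protasov [5]. Monotonicity of the eigenvalues and local quadratic convergence are known in that setting. To our knowledge, the uniform factor $1-s$ and the lower bounds are new. The upper bound tests a majorizing model at a point between the iterate and the solution. This idea is also used in gradient methods for minimax problems [20, Section 2.3] and in iterative refinement [1]. The lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin [19]; see also [9] for the absence of acceleration in the maximum norm.

The paper is organized as follows. Section 2 introduces the problem class and two inequalities for its Jacobians. Section 3 specifies the algorithm and the error measure. Section 4 contains the upper and lower bounds, with the proofs of the lower bounds in the appendix. Section 5 treats matrix norms, symmetric tensors and Hamilton–Jacobi equations.

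Products, quotients, powers and inequalities of vectors are understood entrywise, as are convexity and concavity of maps. We write $\mathbf 1$ for the vector of ones and $\rho(M)$ for the spectral radius of $M$.

## 2 Notion of exponent range

We measure nonlinearity by the power substitutions that make a map concave and convex.

**Definition 1 (Exponent range).** Let $0<a\le b$. A homogeneous $C^2$ map $F:\mathbb R^n_{++}\to\mathbb R^m_{++}$ has *exponents in $[a,b]$* if $x\mapsto F(x^{1/b})^b$ is concave and $x\mapsto F(x^{1/a})^a$ is convex.

**Assumption 1.** The map $F:\mathbb R^n_{++}\to\mathbb R^n_{++}$, $n\ge2$, has exponents in $[s,1]$ for some $s\in(0,1]$, and $J(\mathbf 1)$ is irreducible. The set of such maps is denoted by $\mathcal M_n(s)$.

The next result shows that the upper exponent can always be normalized to one, and that composition does not widen the range.

**Theorem 1.** *Let $0<a\le b$.*

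*(a) A map with exponents in $[a,b]$ is order-preserving.*

*(b) If $\theta\in[a,b]$ and $c\ge0$ is nonzero, then $x\mapsto(\sum_jc_jx_j^\theta)^{1/\theta}$ has exponents in $[a,b]$.*

*(c) A composition of maps with exponents in $[a,b]$ has exponents in $[a,b]$.*

*(d) If $F$ has exponents in $[a,b]$, then $\hat F(v)=F(v^{1/b})^b$ has exponents in $[a/b,1]$. For $m=n$, we have $F(x)=\lambda x$ if and only if $\hat F(x^b)=\lambda^bx^b$.*

*Proof.* A positive concave function on a half-line $[t_0,\infty)$ is nondecreasing. Applying this to the components of $F(x^{1/b})^b$ gives (a). For (b), the function $(\sum_jc_jx_j^r)^{1/r}$ is concave for $r=\theta/b\le1$ and convex for $r=\theta/a\ge1$. The power substitutions commute with composition, and composition of order-preserving maps preserves both concavity and convexity. This gives (c). Statement (d) follows from the definition. ∎

**Example 1 (Weak nonlinearity).** Let $F$ be homogeneous and $C^2$. Suppose that, for all $x\in\mathbb R^n_{++}$ and all $i,j$,
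$$J_{ij}(x)\ge\mu>0,\qquad \|x\|_2\,\|\nabla^2F_i(x)\|_2\le\gamma\mu,\qquad \gamma<1 .$$
Then $F$ has exponents in $[1-\gamma,1+\gamma]$. To see this, consider the second derivative of $y\mapsto F_i(y^{1/\theta})^\theta$ at $x^\theta$ in the direction $x^\theta h$. By homogeneity, it does not change when a constant is added to $h$, so we may assume $\sum_jJ_{ij}x_jh_j=0$. It is then a positive multiple of
$$(xh)^T\nabla^2F_i(x)\,(xh)+(1-\theta)\sum_jJ_{ij}x_jh_j^2 .$$
The first term has modulus at most $\gamma\mu\sum_jx_jh_j^2\le\gamma\sum_jJ_{ij}x_jh_j^2$, which gives the claim.

This applies to the model problem $A(v)=A_0+\alpha C(v)$ of [13] if $A_0$ has positive entries, $C$ is scaling invariant and smooth on $\mathbb R^n\setminus\{0\}$, and $\alpha$ is small. After the substitution in Theorem 1(d), we have $1-s=2\gamma/(1+\gamma)=O(\alpha)$.

Concavity and convexity each give one inequality for the Jacobian.

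**Theorem 2 (Jacobian inequalities).** *Let $F\in\mathcal M_n(s)$ and $v,w\in\mathbb R^n_{++}$. Then $J(v)$ is nonnegative and irreducible, $J(v)v=F(v)$, and*
$$F(w)\le J(v)w, \tag{4}$$
$$J(v)\,(v^{1-s}w^s)\le F(v)^{1-s}F(w)^s. \tag{5}$$

*Proof.* Nonnegativity follows from Theorem 1(a), and $J(v)v=F(v)$ is Euler's identity. Concavity gives $F(w)\le F(v)+J(v)(w-v)=J(v)w$.

The function $\Phi_i(y)=F_i(y^{1/s})^s$ is convex and homogeneous, so in the same way $\Phi_i(w^s)\ge\nabla\Phi_i(v^s)^Tw^s$. Since $\partial_j\Phi_i(v^s)=F_i(v)^{s-1}J_{ij}(v)v_j^{1-s}$, this is (5).

Finally, let $w_j\to\infty$ with the other entries of $w$ equal to one. By (4) and (5), $F_i(w)$ is unbounded if and only if $J_{ij}(v)>0$. The zero pattern of $J(v)$ is therefore independent of $v$, and irreducibility follows from Assumption 1. ∎

## 3 Implicit algorithm

By Theorem 2 and the Perron–Frobenius theorem, $J(v)$ has exactly one positive eigenvector up to scaling. This fixes the selection of the eigenpair in (2).

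> **Algorithm 1: J-version [13] with Perron selection**
>
> **Input:** $v^{(0)}\in\mathbb R^n_{++}$
>
> **For** $k=0,1,\ldots$, find $\lambda^{(k+1)}$ and $v^{(k+1)}\in\mathbb R^n_{++}$ with $\|v^{(k+1)}\|_2=1$ such that
> $$J(v^{(k)})v^{(k+1)}=\lambda^{(k+1)}v^{(k+1)}.$$

We measure the quality of a vector by its Collatz–Wielandt bound. Let
$$\Lambda(v)=\max_i\frac{F_i(v)}{v_i},\qquad \lambda_*=\inf_{v\in\mathbb R^n_{++}}\Lambda(v),\qquad \operatorname{err}_F(v)=\log\frac{\Lambda(v)}{\lambda_*},$$
and set $\lambda^{(0)}=\Lambda(v^{(0)})$.

If $F(y)\ge\mu y$ for a positive vector $y$, then $\mu\le\lambda_*$. Indeed, given $v$, scale $y$ so that $y\le v$ with equality in some entry $i$. Then $\mu v_i\le F_i(y)\le F_i(v)\le\Lambda(v)v_i$. In particular $\lambda_*>0$, and every positive eigenvector of $F$ has eigenvalue $\lambda_*$.

We will use two facts about a nonnegative irreducible matrix $M$ and a positive vector $y$. Both follow by multiplying with the left Perron vector.

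- **(P1)** If $My\le\mu y$, then $\rho(M)\le\mu$.
- **(P2)** If $My\le\rho(M)y$ or $My\ge\rho(M)y$, then $My=\rho(M)y$.

## 4 Convergence theory

### 4.1 Single step analysis

**Theorem 3.** *Let $F\in\mathcal M_n(s)$ and $v\in\mathbb R^n_{++}$, and let $(\lambda_+,v_+)$ be the Perron pair of $J(v)$. Then*
$$\lambda_*\le\Lambda(v_+)\le\lambda_+\le\Lambda(v)^{1-s}\lambda_*^{\,s}. \tag{6}$$
*In particular, $\operatorname{err}_F(v_+)\le(1-s)\operatorname{err}_F(v)$.*

*Proof.* By (4), $F(v_+)\le J(v)v_+=\lambda_+v_+$, so $\Lambda(v_+)\le\lambda_+$. Let $w$ be any positive vector and put $y=v^{1-s}w^s$. By (5),
$$J(v)y\le\Lambda(v)^{1-s}\Lambda(w)^s\,y .$$
Hence $\lambda_+\le\Lambda(v)^{1-s}\Lambda(w)^s$ by (P1). Taking the infimum over $w$ completes the proof. ∎

The linear eigenvector need not be computed accurately. If $v_+$ is any positive vector with $J(v)v_+\le e^\delta\rho(J(v))v_+$, the same proof gives
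$$\operatorname{err}_F(v_+)\le(1-s)\operatorname{err}_F(v)+\delta .$$
One such vector is $(\mu I-J(v))^{-1}v$, for any shift $\mu$ with $\rho(J(v))<\mu\le e^\delta\rho(J(v))$. A cluster of eigenvalues near $\rho(J(v))$ therefore does not have to be resolved.

### 4.2 Global convergence of Algorithm 1

**Theorem 4.** *Let $F\in\mathcal M_n(s)$. For every positive $v^{(0)}$, the iterates of Algorithm 1 have the following properties.*

*(a) The sequence $\lambda^{(k)}$ is nonincreasing, and*
$$0\le\operatorname{err}_F(v^{(k)})\le\log\frac{\lambda^{(k)}}{\lambda_*}\le(1-s)^k\operatorname{err}_F(v^{(0)}).$$

*(b) The error has the computable bound*
$$\log\frac{\lambda^{(k+1)}}{\lambda_*}\le\frac{1-s}{s}\log\frac{\lambda^{(k)}}{\lambda^{(k+1)}} .$$

*(c) The map $F$ has a unique positive eigenvector $v_*$ of unit norm, and $v^{(k)}\to v_*$ with asymptotically quadratic convergence.*

*Proof.* By (6), $\lambda_*\le\Lambda(v^{(k)})\le\lambda^{(k)}$ and $\lambda^{(k+1)}\le(\lambda^{(k)})^{1-s}\lambda_*^s$. Taking logarithms gives (a) and (b).

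For (c), inequality (5) with $v=\mathbf 1$ gives $F_i(w)\ge c_{ij}w_j$ for all positive $w$, with a constant $c_{ij}>0$ whenever $J_{ij}(\mathbf 1)>0$. Hence $c_{ij}v^{(k)}_j\le\lambda^{(0)}v_i^{(k)}$. By irreducibility, the iterates stay in a compact subset of $\mathbb R^n_{++}$.

Let $v_*$ be an accumulation point. By (a), $\rho(J(v_*))=\lambda_*$ and $J(v_*)v_*=F(v_*)\le\lambda_*v_*$. Thus $F(v_*)=\lambda_*v_*$ by (P2). Any positive eigenvector $y$ of $F$ satisfies $J(v_*)y\ge F(y)=\lambda_*y$, so it is a multiple of $v_*$, again by (P2). Therefore the whole sequence converges to $v_*$.

For $v$ near $v_*$, Taylor's theorem gives
$$r:=J(v)v_*-\lambda_*v_*=F(v)+J(v)(v_*-v)-F(v_*)=O(\|v-v_*\|^2).$$
The pair $(\lambda_*,v_*)$ is an eigenpair of $J(v)-rv_*^T$. Since $\lambda_*$ is a simple eigenvalue of $J(v_*)$, the associated normalized eigenvector is a Lipschitz function of the matrix near $J(v_*)$. Hence $\|v_+-v_*\|=O(\|r\|)$. ∎

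The constant in (c) depends on $F$, whereas the factors in (a) and (b) depend only on $s$.

### 4.3 Optimality of Algorithm 1

Two maps have the same *germ* at a point if they agree in some neighborhood of it.

**Definition 2 (Local method).** A *local method* on $\mathcal M_n(s)$ is a deterministic rule that starts from $v^{(0)}=\mathbf 1$ and produces positive vectors $v^{(1)},v^{(2)},\ldots$, where $v^{(j)}$ depends on $F$ only through its germs at $v^{(0)},\ldots,v^{(j-1)}$.

The choice of starting vector is no restriction, since $\mathcal M_n(s)$ is invariant under positive diagonal similarity. The rule may depend on $n$, $s$ and the total number of steps. As long as the iterates are kept positive, the definition covers the power method, Newton's method, methods of higher order and their Anderson or DIIS accelerations. It also covers the self-consistent field iteration for any $A(v)$ that is determined by the germ of $F$ at $v$.

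**Theorem 5 (Lower bounds).** *Let $0<s<1$, $k\ge1$ and $0<\eta<(1-s)^k$. Consider any local method on $\mathcal M_n(s)$.*

*(a) Let $T=\lceil2(k+1)/\eta\rceil$ and $n\ge2(k+2)^T$. There is a $C^\infty$ map $F\in\mathcal M_n(s)$ on which the iterates satisfy*
$$\operatorname{err}_F(v^{(k)})\ge\big((1-s)^k-\eta\big)\operatorname{err}_F(\mathbf 1). \tag{7}$$
*Here $0<\operatorname{err}_F(\mathbf 1)\le C/n$, where $C$ depends only on $s$, $k$ and $\eta$. Moreover, there is a $C^\infty$ map $\tilde F\in\mathcal M_n(s)$ with the same germs as $F$ at $v^{(0)},\ldots,v^{(k-1)}$ such that*
$$\log\frac{\lambda_*(\tilde F)}{\lambda_*(F)}\ge\big((1-s)^k-\eta\big)\operatorname{err}_F(\mathbf 1). \tag{8}$$

*(b) Let $n\ge k+2$. There is a $C^\infty$ map $F\in\mathcal M_n(s)$ with $\operatorname{err}_F(\mathbf 1)>0$ on which*
$$\operatorname{err}_F(v^{(k)})\ge\big((1-\sqrt s)^k-\eta\big)\operatorname{err}_F(\mathbf 1).$$

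The proof is given in Appendix A. In the construction for (a), the components of $F$ are placed on a tree, and each is a generalized mean of the entries at its children. At every evaluation, the child with the largest remaining entry is made strong enough to mask its siblings. The subtree below that child is then left weak, so that the strong edges hardly affect the eigenvalue. The logarithm of the strength available for masking shrinks by only about the factor $1-s$ per evaluation.

Let $R_k(s,n)$ be the infimum over local methods of the supremum of $\operatorname{err}_F(v^{(k)})/\operatorname{err}_F(\mathbf 1)$, taken over all $F\in\mathcal M_n(s)$ with $\operatorname{err}_F(\mathbf 1)>0$. Algorithm 1 is a local method, so Theorems 4 and 5 give the precise form of (3).

**Corollary 1 (Optimality).** *For $0<s<1$ and $k\ge1$,*
$$\lim_{n\to\infty}R_k(s,n)=(1-s)^k,$$
*and $(1-\sqrt s)^k\le R_k(s,n)\le(1-s)^k$ for all $n\ge k+2$.*

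The dimension required in Theorem 5(a) is very large. However, $1-\sqrt s\ge(1-s)/2$, so Algorithm 1 is within a factor two per step of the optimum whenever $n\ge k+2$.

The lower bound is not tied to our error measure. By (8), any estimate of $\log\lambda_*$ computed from the first $k$ evaluations is wrong by at least half the right-hand side of (8) for one of $F$ and $\tilde F$. The initial error of $\tilde F$ is no larger than that of $F$.

Finally, letting $s\to0$ shows that concavity alone allows no dimension-independent rate for any local method.

## 5 Applications

### 5.1 Norms of nonnegative matrices

Let $N\in\mathbb R^{m\times n}$, $n\ge2$, be nonnegative without zero rows, and let $N^TN$ be irreducible. For $2\le p<\infty$, the stationarity condition for $\|Nx\|_p/\|x\|_p$, which underlies Boyd's power method [4], is (1) with
$$v=x^{p-1},\qquad F(v)=N^T\big(Nv^{1/(p-1)}\big)^{p-1}.$$

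**Corollary 2.** *Under these assumptions, Algorithm 1 with $v^{(0)}=\mathbf 1$ satisfies*
$$0\le\log\frac{\lambda^{(k)}}{\|N\|_p^p}\le\Big(\frac{p-2}{p-1}\Big)^k\log n,\qquad k\ge1 .$$

*Proof.* By Theorem 1, $F$ has exponents in $[1/(p-1),1]$, and $J$ has the zero pattern of $N^TN$. For $y\ge0$, Hölder's inequality gives
$$(Ny)_i^p\le(Nx)_i^{p-1}\sum_jN_{ij}\,y_j^p/v_j .$$
Summing over $i$ yields $\|Ny\|_p^p\le\Lambda(v)\|y\|_p^p$, with equality for $v=v_*$ and $y=x$. Thus $\lambda_*=\|N\|_p^p$. Moreover, $\Lambda(\mathbf 1)\le\mathbf 1^TF(\mathbf 1)=\|N\mathbf 1\|_p^p\le n\lambda_*$. Now apply Theorem 4(a). ∎

### 5.2 Symmetric nonnegative tensors

Let $\mathcal T=(t_{i_1\ldots i_m})$ be a symmetric nonnegative tensor of order $m\ge3$ and dimension $n\ge2$. We write $\mathcal Tx^j$ for its contraction with $j$ copies of $x$. We assume weak irreducibility, i.e., that the matrix $\mathcal T\mathbf 1^{m-2}$ is irreducible. The H-eigenvalue problem is (1) with $v_i=x_i^{m-1}$ and $F(v)=\mathcal Tx^{m-1}$. The largest H-eigenvalue is
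$$\lambda_*=\max\{\mathcal Ty^m:\ y\ge0,\ \|y\|_m=1\}.$$
The Jacobian $J(v)=(\mathcal Tx^{m-2})\operatorname{diag}(x)^{2-m}$ is irreducible, so Algorithm 1 is well defined.

The components of $F$ are sums of geometric means. They are concave, but in general Assumption 1 fails for every $s>0$. Symmetry provides a substitute for (5).

**Theorem 6.** *For such a tensor and every positive $v^{(0)}$, Algorithm 1 satisfies*
$$0\le\lambda^{(k+1)}-\lambda_*\le\frac{m-2}{m-1}\,\big(\lambda^{(k)}-\lambda_*\big),\qquad k\ge0 .$$
*No smaller factor is valid for all such tensors and starting vectors.*

*Proof.* Fix $v$ and put $\mu_I=t_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m}$ for $I=(i_1,\ldots,i_m)$. For every vector $g\ge0$,
$$\sum_I\mu_Ig_{i_1}=\sum_ix_iF_i(v)g_i\le\Lambda(v)\sum_ix_i^mg_i. \tag{9}$$
Take $g=(y/x)^m$. The arithmetic–geometric mean inequality and symmetry give $\mathcal Ty^m\le\Lambda(v)\|y\|_m^m$. Thus $\lambda_*\le\Lambda(v)$ for every positive $v$. Concavity gives $\Lambda(v_+)\le\lambda_+$ for the Perron pair of $J(v)$, as in Theorem 3.

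Let $z=v_+/v$, scaled so that $\sum_ix_i^mz_i^2=1$. Multiplying $J(v)v_+=\lambda_+v_+$ by $(xz)^T$ gives $\lambda_+=\sum_I\mu_Iz_{i_1}z_{i_2}$. We use Kober's inequality [15], proved for completeness in Appendix A.4:
$$\sum_{a\ne b}\zeta_a\zeta_b\le(m-2)\sum_a\zeta_a^2+m(\zeta_1\cdots\zeta_m)^{2/m},\qquad\zeta\in[0,\infty)^m. \tag{10}$$
The sum on the left runs over ordered pairs. Apply (10) to $(z_{i_1},\ldots,z_{i_m})$, multiply by $\mu_I$ and sum over $I$. The vector $y=xz^{2/m}$ has $\|y\|_m=1$, so symmetry and (9) give
$$(m-1)\lambda_+\le(m-2)\Lambda(v)+\mathcal Ty^m\le(m-2)\Lambda(v)+\lambda_* .$$
Since $\Lambda(v^{(k)})\le\lambda^{(k)}$, the estimate follows.

For sharpness, let $n=m$ and $\mathcal Tx^m=mx_1\cdots x_m$, so that $\lambda_*=1$. Start from $x=(1,\ldots,1,t)$ with $t>1$. Then $\lambda^{(0)}=t$. The leading block of $J$ of order $m-1$ has off-diagonal entries $t/(m-1)$, so $\lambda^{(1)}\ge t(m-2)/(m-1)$. Let $t\to\infty$. ∎

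### 5.3 Ergodic Hamilton–Jacobi equations

On the torus $\mathbb T^d$, consider the problem of finding a function $u$ and a constant $\lambda$ with
$$\nu\Delta u+H(x,Du)=\lambda, \tag{11}$$
where $\nu>0$. We assume that $H(x,\xi)$ is smooth and that
$$aI\preceq D_\xi^2H(x,\xi)\preceq bI\quad\text{for all }x,\xi,\qquad0<a\le b. \tag{12}$$
For $a=b$, the Hopf–Cole transform turns (11) into a linear eigenvalue problem. Iterated Hopf–Cole transforms have been used in stochastic control [23]. See [8] for Newton's method and policy iteration in the time-dependent case.

Put $v=\exp(bu/(2\nu))$ and $Q(x,\xi)=H(x,\xi)-\frac b2|\xi|^2$. Then (11) reads $A(v)v=\lambda v$ with the scaling invariant operator
$$A(v)=\frac{2\nu^2}{b}\Delta+Q\Big(x,\frac{2\nu}{b}\frac{Dv}{v}\Big).$$
With $Q$ and its gradient evaluated at $(x,Du)$, the Jacobian is
$$J(v)=\frac{2\nu^2}{b}\Delta+\frac{2\nu}{b}D_\xi Q\cdot D+\big(Q-Du\cdot D_\xi Q\big).$$
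For smooth $u$, the Krein–Rutman theorem gives a smooth positive eigenfunction of $J(v)$, unique up to scaling. Algorithm 1 therefore defines constants $\lambda^{(k)}$ and functions $u^{(k)}=(2\nu/b)\log v^{(k)}$.

In this subsection we write
$$\Lambda(u)=\max_x\big(\nu\Delta u+H(x,Du)\big),\qquad\lambda_*=\inf_{u\in C^\infty(\mathbb T^d)}\Lambda(u).$$
If $(u_*,\lambda)$ is a smooth solution of (11), then $\lambda=\lambda_*$. This is seen by evaluating at a minimum of $u-u_*$.

**Theorem 7.** *Assume (12) and let $u^{(0)}=0$. For all $\nu>0$, $d\ge1$ and $k\ge1$,*
$$0\le\lambda^{(k)}-\lambda_*\le\Big(1-\frac ab\Big)^k\Big(\max_xH(x,0)-\min_xH(x,0)\Big).$$

*Proof.* Fix $u$. For $w=\exp(b\phi/(2\nu))$, a direct calculation gives
$$\frac{J(v)w}{w}=\nu\Delta\phi+H(x,Du)+D_\xi H(x,Du)\cdot D(\phi-u)+\frac b2|D(\phi-u)|^2=:\mathcal N[\phi].$$
The next iterate satisfies $\mathcal N[u_+]\equiv\lambda_+$. The upper bound in (12) implies $\Lambda(u_+)\le\lambda_+$.

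Let $\tilde u$ be smooth, $s=a/b$ and $\phi=(1-s)u+s\tilde u$. Since $bs^2=sa$, the lower bound in (12) gives
$$\mathcal N[\phi]\le(1-s)\big(\nu\Delta u+H(x,Du)\big)+s\big(\nu\Delta\tilde u+H(x,D\tilde u)\big).$$
At a maximum of $u_+-\phi$ we have $Du_+=D\phi$ and $\Delta u_+\le\Delta\phi$, so $\lambda_+\le\mathcal N[\phi]$ at that point. Taking the infimum over $\tilde u$ yields
$$\lambda_*\le\Lambda(u_+)\le\lambda_+\le(1-s)\Lambda(u)+s\lambda_* .$$
Finally, $\Lambda(0)=\max_xH(x,0)$. Evaluation at a minimum of $\tilde u$ gives $\Lambda(\tilde u)\ge\min_xH(x,0)$, so $\lambda_*\ge\min_xH(x,0)$. ∎

## 6 Conclusions and Outlook

On $\mathcal M_n(s)$, the J-version converges globally without damping, at a rate that depends only on the exponent range. Among deterministic local methods, its dimension-independent bound $(1-s)^k$ is optimal for every $k$, including the constant. The uniform bounds concern the eigenvalue and its Collatz–Wielandt certificate, while the eigenvector estimates remain problem dependent. For tensors and Hamilton–Jacobi equations we have proved uniform rates, but not optimality among all methods.

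The lower bounds leave room for randomized methods. They also leave room for an accelerated method whose number of steps grows like $s^{-1/2}$ times a power of $\log n$. Our arguments use positivity throughout, so problems with several eigenvectors and rotating condensates will need other tools.

## Appendix A Proofs

### A.1 Means with hidden weights

The maps in Theorem 5 are built from implicitly defined means of the kind used by Kimball [14]. Fix $\sigma\in[s,1)$ and an integer $B\ge2$, and put $K=(4B/s)^{1/s}$. Fix a smooth, concave, nondecreasing function $\chi$ on $[0,\infty)$ with $\chi(t)=t$ for $t\le1$ and $\chi\le2$.

A *type* is a pair $(\theta,\tau)\in[s,1]\times(0,1]$. Its *profile* and *weight* are
$$\psi(t)=\tau^\sigma\int_0^{t/\tau}\sigma\,r^{\theta-1}\chi(r)^{\sigma-\theta}\,dr,\qquad w=\tau^{\sigma/\theta-1}.$$
Every profile satisfies
$$\psi(t)=t^\sigma\qquad\text{for }t\le\tau. \tag{13}$$
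The type $(\sigma,1)$ is called *neutral*. It has $\psi(t)=t^\sigma$ for all $t$, and $w=1$.

Give each of $B$ inputs a type, with profiles $\psi_c$ and weights $w_c$. Each profile increases from $0$ to $\infty$, so the equation
$$\sum_{c=1}^B\psi_c\big(x_c/G(x)\big)=1 \tag{14}$$
defines a homogeneous function $G:\mathbb R^B_{++}\to(0,\infty)$.

For a large parameter $\ell_0$, define
$$\ell_{j+1}=(1-\sigma)(\ell_j-\log K),\qquad\tau_j=\exp\big(-\ell_j/(1-\sigma)\big).$$
We take $\ell_0$ so large that $\ell_0>\dots>\ell_{k+1}>0$. Then $\tau_0<\dots<\tau_{k+1}<1$, the type $(1,\tau_j)$ has weight $e^{\ell_j}$, and
$$\tau_{j+1}=Ke^{-\ell_j},\qquad\ell_j=(1-\sigma)^j\ell_0+O(1)\quad(\ell_0\to\infty). \tag{15}$$

**Lemma 1.** *(a) The function $G$ is $C^\infty$, has positive partial derivatives, and has exponents in $[s,1]$.*

*(b) For all positive $x$, we have $K^{-1}\max_cw_cx_c<G(x)<K\max_cw_cx_c$.*

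*(c) Fix $x$, and suppose that input $c$ has type $(1,\tau_j)$ with $j\le k$. Take any set of neutral inputs $c'$ with $x_{c'}\le x_c$, and give each a new type $(\theta,\tau_l)$ with $j<l\le k+1$. Then the germ of $G$ at $x$ does not change.*

*Proof.* (a) Smoothness and positivity of the derivatives follow from the implicit function theorem. With $r=t/\tau$, we have $0\le r\chi'(r)/\chi(r)\le1$, and hence
$$\frac{t\psi''(t)}{\psi'(t)}=\theta-1+(\sigma-\theta)\frac{r\chi'(r)}{\chi(r)}\in[s-1,0].$$
Thus $\psi(t)$ is concave and $\psi(t^{1/s})$ is convex. It follows that the sets
$$\{G(x)\ge1\}=\Big\{\sum_c\psi_c(x_c)\ge1\Big\},\qquad\{G(x^{1/s})^s\le1\}=\Big\{\sum_c\psi_c(x_c^{1/s})\le1\Big\}$$
are convex. A positive homogeneous function is concave if its unit superlevel set is convex, and convex if its unit sublevel set is convex. This proves (a).

(b) For $r\ge1$ we have $\chi(r)^{\sigma-\theta}\in[1/2,2]$. Also $\sigma/\theta\in[s,1/s]$. Therefore
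$$\frac s2\,\tau^\sigma(t/\tau)^\theta\le\psi(t)\le\frac2s\,\tau^\sigma(t/\tau)^\theta\qquad\text{for }t\ge\tau .$$
At $t=1/w\ge\tau$ this gives $\psi(1/w)\in[s/2,2/s]$. Since $\psi(t^{1/s})$ is convex and vanishes at zero, $\psi(Kt)\ge K^s\psi(t)$ for all $t$. Hence
$$\psi(K/w)\ge2B,\qquad\psi\big(1/(Kw)\big)\le1/(2B).$$
If the lower bound in (b) failed, one term in (14) would exceed one. If the upper bound failed, the sum in (14) would be at most $1/2$.

(c) By (b) and (15), each modified input satisfies
$$x_{c'}/G(x)\le x_c/G(x)<Ke^{-\ell_j}=\tau_{j+1}\le\tau_l .$$
The strict inequality $x_{c'}/G(x)<\tau_l$ persists in a neighborhood of $x$. By (13), the original $G$ solves the modified equation (14) in that neighborhood, and the solution is unique. ∎

Both constructions below proceed in rounds $j=0,\ldots,k$, starting with all inputs neutral. In round $j$, we let $v^{(j)}$ be the vector that the method produces for the current map, and we then change some types. Lemma 1(c) will show that changes after round $j$ do not affect the germ at $v^{(j)}$. By induction, the method produces the same vectors $v^{(0)},\ldots,v^{(k)}$ when it is applied to the final map.

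### A.2 Proof of Theorem 5(a)

Take $\sigma=s$ and $B=k+2$.

*The graph.* Consider the complete rooted tree of depth $T$ in which every internal vertex has $B$ children. It has $n_0\le2B^T\le n$ vertices. Direct its edges away from the root. Arrange the remaining $n-n_0$ vertices in a directed path, and join every leaf to its first vertex and its last vertex to the root. If $n=n_0$, join the leaves directly to the root. The resulting graph is strongly connected. Every path from the root to a leaf closes to a cycle of length
$$L=T+1+n-n_0\ge n/n_0 .$$

For an internal tree vertex $i$, let
$$F_i(v)=K^{-1}e^{-\ell_0}\,G_i\big((v_c)_{c\text{ child of }i}\big),$$
where $G_i$ is defined by (14) from the types of the edges leaving $i$. Every other vertex $i$ has a unique successor $c$, and we put $F_i(v)=v_c$. By Lemma 1(a), each choice of types gives a $C^\infty$ map in $\mathcal M_n(s)$.

*The rounds.* We maintain a rooted subtree $\mathcal L_j$ of depth $T$, in which all edges are neutral and every internal vertex has $B-j$ children. Initially, $\mathcal L_0$ is the whole tree.

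In round $j$ we process $\mathcal L_j$ from the root downwards. At each internal vertex $i$ that has not been removed, we choose a child $c$ in $\mathcal L_j$ with the largest value of $v^{(j)}_c$. We give the edge $(i,c)$ the type $(1,\tau_j)$ and the *label* $j$. We then remove $c$ and all its descendants from the subtree, without changing their outgoing edges. What remains at the end is $\mathcal L_{j+1}$.

After round $j$, only edges of $\mathcal L_{j+1}$ are changed, and they receive thresholds $\tau_l$ with $l>j$. Each such edge $(i,c')$ has a sibling $(i,c)$ with label $j$ and $v^{(j)}_{c'}\le v^{(j)}_c$. By Lemma 1(c), the germ at $v^{(j)}$ is preserved. Let $F$ be the map after round $k$, and denote its edge weights by $w_{ic}$.

*The eigenvalue.* All weights lie in $[1,e^{\ell_0}]$. For every internal vertex, Lemma 1(b) gives
$$K^{-2}e^{-\ell_0}\max_cw_{ic}v_c\le F_i(v)\le e^{-\ell_0}\max_cw_{ic}v_c. \tag{16}$$
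In particular $F(\mathbf 1)\le\mathbf 1$, with equality at the leaves. Hence $\operatorname{err}_F(\mathbf 1)=-\log\lambda_*$.

An edge with label $l$ starts at a vertex of $\mathcal L_{l+1}$. No vertex below an edge with label $j$ belongs to $\mathcal L_{j+1}$. The labels therefore decrease strictly along every downward path. Such a path has at most $k+1$ labeled edges, and its other edges have weight one.

Let $v_*$ be the eigenvector from Theorem 4(c). Starting at the root, always move to a child that attains the maximum in (16) for $v=v_*$. Multiply the identities $\lambda_*=F_i(v_*)/v_{*,i}$ around the resulting cycle. After applying (16), the entries of $v_*$ cancel, and we obtain
$$-T(\ell_0+2\log K)\le L\log\lambda_*\le(k+1-T)\ell_0 . \tag{17}$$
Since $T>k+1$,
$$0<L\operatorname{err}_F(\mathbf 1)\le T(\ell_0+2\log K). \tag{18}$$

*The final iterate.* The tree $\mathcal L_{k+1}$ is a single path from the root to a leaf. Each of its edges $(i,c')$ has a sibling $(i,c)$ with label $k$ and $v^{(k)}_c\ge v^{(k)}_{c'}$. By (16),
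$$F_i(v^{(k)})\ge K^{-2}e^{\ell_k-\ell_0}\,v^{(k)}_{c'} .$$
Multiplying the ratios $F_i(v^{(k)})/v^{(k)}_i$ around the cycle through this path gives
$$L\log\Lambda(v^{(k)})\ge T(\ell_k-\ell_0-2\log K). \tag{19}$$
Together with (17), this yields
$$L\operatorname{err}_F(v^{(k)})\ge T(\ell_k-2\log K)-(k+1)\ell_0 .$$
By (15), as $\ell_0\to\infty$,
$$\frac{T(\ell_k-2\log K)-(k+1)\ell_0}{T(\ell_0+2\log K)}\longrightarrow(1-s)^k-\frac{k+1}{T}\ge(1-s)^k-\frac\eta2 .$$
In view of (18), inequality (7) holds for an $\ell_0$ that depends only on $s$, $k$ and $\eta$. The bound $\operatorname{err}_F(\mathbf 1)\le C/n$ follows from (18) and $L\ge n/n_0$.

*The second map.* To define $\tilde F$, stop after round $k-1$ and give every edge of $\mathcal L_k$ the type $(1,\tau_k)$. By Lemma 1(c), $\tilde F$ and $F$ have the same germs at $v^{(0)},\ldots,v^{(k-1)}$. Apply the lower bound in (16) to the eigenvector of $\tilde F$ along a path in $\mathcal L_k$. This shows that $L\log\lambda_*(\tilde F)$ is at least the right-hand side of (19). The calculation that proved (7) now proves (8). ∎

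### A.3 Proof of Theorem 5(b)

Take $\sigma=\sqrt s$ and $B=n$. Let $F_i=G_i$, where every $G_i$ has all $n$ entries as inputs, and call input $c$ of $G_i$ the edge $(i,c)$. By Lemma 1(a), each choice of types gives a $C^\infty$ map in $\mathcal M_n(s)$. The type $(s,\tau_j)$ has weight $e^{-\ell_j/\sigma}$.

Let $S_0=\{1,\ldots,n\}$. In round $j$, choose $c_j\in S_j$ with the largest entry of $v^{(j)}$, and put $S_{j+1}=S_j\setminus\{c_j\}$. Assign

- the type $(1,\tau_j)$ to all edges $(i,c_j)$ with $i\in S_{j+1}$;
- the type $(s,\tau_j)$ to all edges $(c_j,c)$ with $c\in S_j$.

The edges that remain neutral are those in $S_{j+1}\times S_{j+1}$. After round $k$, give all remaining neutral edges the type $(s,\tau_{k+1})$. By the choice of $c_j$ and Lemma 1(c), changes after round $j$ preserve the germ at $v^{(j)}$.

Put $r(c_j)=j$, and put $r(i)=k+1$ for $i$ in the nonempty set $S_{k+1}$. The weights of the final map are
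$$w_{ic}=\begin{cases}e^{\ell_{r(c)}},&r(c)<r(i),\\ e^{-\ell_{r(i)}/\sigma},&r(c)\ge r(i).\end{cases}$$
Let $y_i=e^{-\ell_{r(i)}/\sigma}$. If $r(c)\ge r(i)$, then $w_{ic}y_c/y_i=y_c\le1$. If $r(c)=j<r(i)$, then
$$\log\frac{w_{ic}y_c}{y_i}\le\frac{\ell_{j+1}-(1-\sigma)\ell_j}{\sigma}\le0 .$$
Lemma 1(b) gives $\lambda_*\le\Lambda(y)\le K$. The largest weight is $e^{\ell_0}$, so it also gives $|\log\Lambda(\mathbf 1)-\ell_0|\le\log K$. For $i\in S_{k+1}$,
$$F_i(v^{(k)})\ge K^{-1}e^{\ell_k}v^{(k)}_{c_k}\ge K^{-1}e^{\ell_k}v^{(k)}_i ,$$
and hence $\log\Lambda(v^{(k)})\ge\ell_k-\log K$. With $q=(1-\sigma)^k$, these estimates imply
$$\operatorname{err}_F(v^{(k)})-q\operatorname{err}_F(\mathbf 1)\ge\ell_k-q\ell_0-2\log K,\qquad\operatorname{err}_F(\mathbf 1)\ge\ell_0-2\log K .$$
As $\ell_0\to\infty$, the first right-hand side stays bounded by (15), and the second tends to infinity. The claim follows for sufficiently large $\ell_0$. ∎

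### A.4 Proof of inequality (10)

With $P=(\zeta_1\cdots\zeta_m)^{2/m}$, the inequality states that
$$\Psi(\zeta)=(m-1)\sum_a\zeta_a^2+mP-\Big(\sum_a\zeta_a\Big)^2\ge0 .$$
By homogeneity, it suffices to check this at a minimizer of $\Psi$ over $[0,1]^m$. Let $t$ be its smallest entry, and write $\zeta_a=t+d_a$ and $D=\sum_ad_a$.

If $0<t<1$, the derivative of $\Psi$ with respect to that entry vanishes, which gives $P=t^2+tD$. This identity also holds for $t=0$ and $t=1$. Substituting it gives
$$\Psi=(m-2)tD+(m-1)\sum_ad_a^2-D^2 .$$
At most $m-1$ of the $d_a$ are nonzero, so $\Psi\ge0$ by the Cauchy–Schwarz inequality. ∎
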